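# Sharp Rates for User-level Private Mean Estimation under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Users differ both in how much data they hold and in the distribution it comes from. Cummings, Feldman, McMillan and Talwar introduced a model of private mean estimation with both features. Their estimator is optimal up to logarithmic factors among unbiased estimators, provided that the users' means are well concentrated and their sample sizes are not too unequal. We determine the minimax error in this model in closed form, up to constant factors in the error and the privacy parameter. The result holds for every sequence of sample sizes and assumes only a bound on the variance, or on a higher moment, of the users' means. The lower bound covers all estimators, even those that are told the sample sizes. The matching estimator satisfies pure differential privacy and also hides the sample sizes. If the variance is unknown, the error grows by a factor of $O(\log\log K)$, where $K$ is the total number of samples, and this factor is necessary. We also show that clipped weighted means can be polynomially suboptimal.

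## 1 Introduction

Data collected from many users are rarely uniform. Consider measuring how often users accept the suggestions of a deployed model. Some users see thousands of suggestions and others see a handful. The model may also work much worse for a small group of users than for the rest. We want to estimate the average acceptance rate while protecting each user's whole record.

Cummings, Feldman, McMillan and Talwar [CFMT] formalised this task as follows. User $i\in[n]$ draws a hidden $p_i$ from a meta-distribution $\mathcal D$ on $[0,1]$ and then holds $k_i$ samples from $\mathrm{Ber}(p_i)$. The target is the mean $p$ of $\mathcal D$. Their estimator is a noisy weighted mean of clipped user averages. Their main result (Theorems 4.1 and 5.1 there) shows that it is optimal up to logarithmic factors among unbiased estimators. This requires sub-Gaussian concentration, a Fisher information condition, accurate private initial estimators, and a largest size at most about $\epsilon n$ times the median size. To hide the sizes (their Theorem 4.3), they use approximate privacy and restrict this ratio to about $\epsilon^2n$.

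We remove these conditions and the logarithmic factors. To state the rate, let $K=\sum_i k_i$ and define

$$J(\Delta)=\sum_i\min\{k_i\Delta^2,\ \epsilon\sqrt{k_i}\,\Delta,\ \epsilon\},\qquad \rho=\sup_{0<\Delta\le1}\Delta e^{-2J(\Delta)},\qquad r_{\rm np}=\Big(\sum_i\min\{k_i,\sigma^{-2}\}\Big)^{-1/2}.$$

For $t\ge0$, with $1/0=\infty$, let $r(t)$ be the unique $r>0$ such that

$$H(r,t):=\sum_i\min\Big\{k_i\,e^{k_it^2}r^2,\ \ \epsilon r\sqrt{k_i},\ \ \frac{\epsilon r}{t}\Big\}=1 .$$

If $\mathbb E|p_i-p|^\nu\le\sigma^\nu$ for some $\nu\ge2$, the minimax error has order

$$\rho\;+\;r_{\rm np}\;+\;\max_{\sigma\le t\le1}\min\Big\{\frac{\sigma^\nu}{t^{\nu-1}},\ r(t)\Big\}.\tag{1}$$

The first term is the error when all the $p_i$ are equal. The second is the error without privacy. The third is the cost of a small group of users whose means lie at distance $t$ from the rest. The factor $e^{k_it^2}$ appears because a user with too few samples to help locate the bulk of $\mathcal D$ may still tell, almost without noise, whether it belongs to that group.

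**Summary of our results:**

- **The minimax rate [Theorems 3.1, 4.1 and 5.1].** For all sizes and all $\epsilon\le1$, every $\epsilon$-DP estimator has error at least a constant times (1). An $O(\epsilon)$-DP estimator that also hides the sizes attains (1). The same construction is optimal up to constants for sub-Gaussian meta-distributions.
- **Approximate privacy [Corollary 5.3].** Suppose no user holds more than a fraction $c\epsilon/\log(3K)$ of the data. Then the bounds match at the same $\epsilon$, and the lower bound extends to $(\epsilon,\delta)$-DP for all $\delta\le\epsilon$.
- **Unknown heterogeneity [Theorems 4.4 and 5.4].** Not knowing $\sigma$ costs a factor $O(\log\log K)$, even with private sizes. Under pure privacy this is tight in the worst case.
- **Reweighting is not enough [Proposition 5.5].** Clipped weighted means with the best weights and clipping radii can lose a factor $\epsilon^{-1/2}$.

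Our bounds hold with constant probability and are worst-case over $p$. Unlike the upper bound of [CFMT], they do not improve as $p$ approaches $0$ or $1$. Our estimator solves a convex program, and we have not optimised its constants or analysed its running time. For sub-Gaussian tails we prove optimality but give no closed form.

### 1.1 Related Work

User-level private estimation with a common distribution and equal sizes was studied in [LSY+20, LSA+21], and with heavy tails in [AKM+24, Low26]. Kamath et al. [KMM+26] allow bounded shifts between users of equal size, at an additive cost in the error. Zhao et al. [ZLS+24] give upper bounds for unequal public sizes and a common distribution, with logarithmic factors and a balance assumption. Pla et al. [PRV24] treat unequal sizes under local privacy. To our knowledge, the bounds of [CFMT] were the best available for the present model.

We use several existing ideas. The passage from a two-point modulus to an affine estimator is due to [DL91, JN09, PW19]. Lemma 4.2 adapts the argument of [PW19], and we use it only as a tool. Private moduli appear in [RS20, MSU22]. Splitting a private testing problem into a total variation part and a statistical part comes from [CKM+19]. We also use packing arguments [HT10], the exponential mechanism for quantiles [MT07, Smi11], Lepski's method [Lep90], and private selection by random stopping [LT19]. Costs of private adaptation in density estimation are established in [CCV25].

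Our contributions are the evaluation of the rate for arbitrary sizes, the treatment of private sizes, an initial estimator with no logarithmic loss, and the tight cost of adaptation.

## 2 Model and Preliminaries

The number of users and their indices are public. The sizes $k_i\ge1$ are arbitrary fixed integers, and users are independent. We write $q$ for a draw from $\mathcal D$, and $\mathcal D(k)$ for the law of the average of $k$ samples from $\mathrm{Ber}(q)$. This average is a sufficient statistic. The means of $\mathcal D,\mathcal D'$ are $p,p'$, and $\delta_x$ is the point mass at $x$.

Fix a norm $\|\cdot\|$ on random variables. It is either the $L^\nu$ norm with $2\le\nu<\infty$, or the sub-Gaussian norm $\inf\{s:\mathbb Ee^{Z^2/s^2}\le e\}$. The constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on this choice. By Hoeffding's inequality there is a constant $\kappa$ with $\|\mathrm{Bin}(m,q)/m-q\|\le\kappa/\sqrt m$ for all $m$ and all $\mathcal D$. Define

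$$\mathcal F_\sigma=\{\mathcal D:\|q-p\|\le\sigma\},\qquad \mathcal C(\theta,\sigma)=\{\mathcal D:\|q-\theta\|\le\sigma\}.$$

The second class is convex. An estimator $M$ has *error $\alpha$* on a class if $\Pr[|M-p|\le\alpha]\ge0.9$ for every $\mathcal D$ in the class. In all theorems, $\epsilon,\sigma\in(0,1]$.

### 2.1 Differential Privacy

A mechanism $M$ is $(\epsilon,\delta)$-DP [DMNS06] if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all events $E$ and all neighbouring datasets $D,D'$. It is $\epsilon$-DP if this holds with $\delta=0$. With *private sizes*, neighbours differ arbitrarily in one user's record. With *public sizes*, that record must keep its length. Our upper bounds use private sizes and our lower bounds use public sizes. We freely use composition, group privacy, and the Laplace and exponential mechanisms.

### 2.2 The Information in a User's Data

For distributions $P,Q$ on a finite set $\Omega$, let

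$$d(P,Q)=\max_{\phi:\Omega\to[0,\epsilon]}\Big\{\mathbb E_P\phi-\mathbb E_Q\phi-\tfrac12\mathrm{Var}_Q\,\phi\Big\}.$$

For a pair $\mathcal D,\mathcal D'$, write $d_k=d(\mathcal D(k),\mathcal D'(k))$, with $d_0=0$, and $I(\mathcal D,\mathcal D')=\sum_id_{k_i}$. Set

$$\omega(\sigma)=\sup_{\theta\in[0,1]}\ \sup_{\mathcal D,\mathcal D'\in\mathcal C(\theta,\sigma)}\frac{|p-p'|}{1+I(\mathcal D,\mathcal D')},\qquad R(\sigma)=\rho+\omega(\sigma).$$

The next two lemmas are proved in Appendix A. We write $\mathrm{osc}\,Z=\max Z-\min Z$.

**Lemma 2.1.**

(a) The function $d$ is jointly convex and satisfies the data processing inequality. Moreover, $0\le d(P,Q)\le\min\{\epsilon\,\mathrm{TV}(P,Q),\frac12\chi^2(P\|Q)\}$.

(b) There is a distribution $P^\circ$ with $d(P,Q)=\epsilon\,\mathrm{TV}(P,P^\circ)+\frac12\chi^2(P^\circ\|Q)$.

(c) For every $Z:\Omega\to\mathbb R$, $\ |\mathbb E_PZ-\mathbb E_QZ|\le\sqrt{2d(P,Q)\mathrm{Var}_QZ}+d(P,Q)\,\mathrm{osc}(Z)/\epsilon$.

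**Lemma 2.2.** The sequence $d_k\in[0,\epsilon]$ is nondecreasing. In addition:

(a) *Thinning.* For $a,b\in[0,1]$, applying $q\mapsto aq+(1-a)b$ to both distributions replaces $d_k$ by at most $\mathbb E\,d_{\mathrm{Bin}(k,a)}\le d_k$.

(b) *Smoothing.* Applying $q\mapsto\mathrm{Bin}(m,q)/m$ to both distributions preserves their means and replaces $d_k$ by at most $d_{\min\{k,m\}}$.

(c) The function $\omega$ is nondecreasing, $\omega(\sigma)\le2\sigma$, and $\omega(x\sigma)\le x\,\omega(\sigma)$ for $x\ge1$.

We also use two standard facts, the second of which follows from Pinsker's inequality:

$$\chi^2\big(\delta_{1/2+x}(k)\,\|\,\delta_{1/2}(k)\big)=(1+4x^2)^k-1,\qquad \mathrm{TV}\big(\delta_{1/2+x}(k),\delta_{1/2}(k)\big)\le\sqrt{2k}\,|x|.\tag{2}$$

## 3 The Rate in Closed Form

Sections 4 and 5 show that $R(\sigma)$ is the minimax error. We first evaluate it.

**Theorem 3.1.** For the $L^\nu$ norm with $\nu\ge2$, and for all sizes,

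$$\omega(\sigma)\asymp\min\{\sigma,r_{\rm np}\}+\max_{\sigma\le t\le1}\min\{\sigma^\nu/t^{\nu-1},\,r(t)\}.$$

Consequently $R(\sigma)$ is within a constant factor of (1).

The proof is in Appendix B. For the upper bound we split $p-p'$ according to the distance of $q$ from $\theta$. Users with more data control short distances, and they hand over to more numerous users with less data as the distance grows. The main work is to show that the errors from all distances sum without a logarithmic loss.

**Example 1.** Suppose all sizes equal $k$ and $n\ge C\log(3K)/\epsilon$. Then the rate is

$$\frac{\sigma+k^{-1/2}}{\sqrt n}+\frac1{n\epsilon\sqrt k}+\min\Big\{\frac{\sigma}{(n\epsilon)^{1-1/\nu}},\ \frac1{n\epsilon}\Big\}.$$

This combines the user-level rate for a common distribution with the item-level rate for heavy tails [BD14, KSU20].

## 4 A Framework for Private Estimators

Our main algorithmic result is the following.

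**Theorem 4.1.** There is an absolute constant $C_0\ge1$ such that Algorithm 2 is $C_0\epsilon$-DP with private sizes. For every sequence of sizes, it has error $O(R(\sigma))$ on $\mathcal F_\sigma$.

Proofs for this section are in Appendix C.

### 4.1 The Complete Information Estimator

Suppose first that we know the sizes and a convex class containing $\mathcal D$. A sum of bounded functions of the user averages is then enough.

**Lemma 4.2.** Let $\mathcal C$ be a convex class of meta-distributions. Let $l_1,\dots,l_N$ be sizes, and put $\tilde I=\sum_jd_{l_j}$. Suppose $r,\lambda>0$ satisfy $|p-p'|\le r(\lambda+\tilde I(\mathcal D,\mathcal D'))$ for all $\mathcal D,\mathcal D'\in\mathcal C$. Then there are $b\in\mathbb R$ and functions $\phi_l$ with values in $[0,\epsilon]$ such that, for every $\mathcal D\in\mathcal C$ and $Y_j\sim\mathcal D(l_j)$,

$$\Big|b+r\sum_j\mathbb E\phi_{l_j}(Y_j)-p\Big|\le r\lambda,\qquad\sum_j\mathrm{Var}\,\phi_{l_j}(Y_j)\le4\lambda .$$

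### 4.2 Realizable Estimation with Private Sizes

The functions $\phi_l$ may depend on the sizes in an unstable way. We therefore compute them from a privately released list of sizes.

A noisy histogram of exact sizes discards too many users whose sizes are rare. Rounding to powers of two avoids this, but it can discard information that small records carry about higher moments of $\mathcal D$. We use both histograms, and show that together they lose only $O(\lambda)$ information.

**Algorithm 1: $\mathrm{Refine}(\theta,s,\lambda)$**, for $\theta\in[0,1]$, $s\in\{1,\frac12,\frac14,\dots\}$ and $\lambda\ge1$.

1. Let $m=s^{-2}$ and truncate every record to at most $m$ samples.
2. The *fine* bins are $\{1\},\dots,\{m\}$, each with margin $\mu_B=\lambda+\ln m$. The *coarse* bins are $[2^{-j}m,2^{1-j}m)$ for $0\le j\le\log_2m$, with margin $\mu_B=\lambda+j$. Let $l_B=\min B$, and let $n_B$ be the number of users whose truncated size lies in $B$.
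3. Release $\tilde n_B=\max\{0,\lfloor n_B+(Z_B-\mu_B)/\epsilon\rfloor\}$, with independent $Z_B\sim\mathrm{Lap}(1)$.
4. Form the list containing $\tilde n_B$ copies of $l_B$ for each bin $B$. Apply Lemma 4.2 to this list and to $\mathcal C(\theta,s)$, with the smallest admissible $r$.
5. In each bin $B$, take the $\tilde n_B$ users of smallest index, or all of them if there are fewer. Evaluate $\phi_{l_B}$ on the average of each one's first $l_B$ samples. Let $S$ be the sum of these values over all bins.
6. Return the interval with centre $b+r(S+\mathrm{Lap}(1))$ and radius $10\lambda r$.

**Lemma 4.3.** Refine is $8\epsilon$-DP with private sizes. For every dataset, the radius is at most $C\lambda\,\omega(s)$ with probability at least $1-3e^{-\lambda}$. If $\mathcal D\in\mathcal C(\theta,s)$, the interval contains $p$ with probability at least $1-8e^{-\lambda}$.

The centre $\theta$ is supplied by the procedure Localize of Section 6, which also returns a resolution $h$.

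**Algorithm 2: known $\sigma$.**

1. Assign each user to one of two groups by a fair coin.
2. Run Localize on the first group to obtain $(\theta,h)$.
3. Let $s^*$ be the least power of two that is at least $\min\{1,65\sigma+2h\}$.
4. Run $\mathrm{Refine}(\theta,s^*,8)$ on the second group and return the centre of the interval.

### 4.3 Extension: Unknown Heterogeneity

A variance bound alone does not allow us to estimate the variance, since it may come from rare users. Instead we search for the smallest $s$ whose interval is consistent with those for larger values.

**Algorithm 3: unknown $\sigma$.**

1. Perform steps 1 and 2 of Algorithm 2. Set $\mathcal S=\{h,2h,\dots,1\}$, $L=|\mathcal S|$, $\gamma=10^{-4}L^{-3}$ and $\lambda=\ln(1600/\gamma)$.
2. A *trial* draws $s,s'\in\mathcal S$ independently and uniformly. It runs $\mathrm{Refine}(\theta,s,\lambda)$ and $\mathrm{Refine}(\theta,s',\lambda)$ on the second group with fresh noise. It returns $\min\{s,s'\}$ if the intervals are disjoint, and $h/2$ otherwise.
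3. Run trials, stopping after each one with probability $\gamma$. Let $v$ be the largest value returned.
4. Run $\mathrm{Refine}(\theta,\min\{1,2v\},\lambda)$ on the second group and return the centre.

**Theorem 4.4.** Algorithm 3 is $C_0\epsilon$-DP with private sizes. For every sequence of sizes and every $\sigma$, it has error $O(R(\sigma)\ln\ln(16K))$ on $\mathcal F_\sigma$.

## 5 Optimality and Lower Bounds

We now show that these guarantees cannot be improved. Proofs are in Appendix D.

### 5.1 Minimax Optimality

**Theorem 5.1.** For every sequence of sizes, if an $\epsilon$-DP estimator with public sizes has error $\alpha$ on $\mathcal F_\sigma$, then $\alpha\ge cR(\sigma)$. The bound $\alpha\ge c\,\omega(\sigma)$ also holds under $(\epsilon,\delta)$-DP with $\delta\le\epsilon$. Both statements remain true if $\mathcal D$ must be supported on $[1/3,2/3]$.

The proof rests on the following lemma, which needs no assumption on bias.

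**Lemma 5.2.** Let $I=I(\mathcal D,\mathcal D')$.

(a) If $M$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon$, has error $\alpha$ on $\{\mathcal D,\mathcal D'\}$, and $I\le1/10$, then $|p-p'|\le2\alpha$.

(b) If $M$ is $\epsilon$-DP and $\Pr_{\mathcal D}[M\in E]\ge0.9$, then $\Pr_{\mathcal D'}[M\in E]\ge e^{-2I}/25$.

The term $\rho$ can depend exponentially on $\epsilon$, so the factor $C_0$ in Theorem 4.1 can matter. It does not matter when no user dominates the data.

**Corollary 5.3.** Suppose $\max_ik_i\le\epsilon K/(C_0\ln(3K))$. For every $0\le\delta\le\epsilon$, with public or private sizes, the minimax error of $(\epsilon,\delta)$-DP estimators on $\mathcal F_\sigma$ is $\Theta(R(\sigma))$. Moreover, $\rho\asymp r(0)$.

### 5.2 The Cost of Adaptation

**Theorem 5.4.** Take the $L^2$ norm. There are choices of $\epsilon$ and of sizes, with $K$ arbitrarily large and the condition of Corollary 5.3 satisfied, for which the following holds. No $\epsilon$-DP estimator with public sizes has error $cR(\sigma)\ln\ln K$ on $\mathcal F_\sigma$ for all $\sigma$ simultaneously.

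### 5.3 Suboptimality of Clipped Weighted Means

Let $Y_i$ be the average of user $i$, and let $[\cdot]_a^b$ denote projection onto $[a,b]$. Once its initial estimates are fixed, the estimator of [CFMT] has the form

$$\sum_iw_i[Y_i]_{a_i}^{b_i}+\mathrm{Lap}\Big(\frac{\max_iw_i(b_i-a_i)}{\epsilon}\Big),\qquad w_i\ge0,\quad\sum_iw_i=1,\quad a_i\le\theta\le b_i.\tag{3}$$

**Proposition 5.5.** Take the $L^2$ norm, a large integer $N$, $\epsilon=1/N$ and $\sigma=N^{-3}$. Let $N^5$ users have size $N^6$, and let $N^6$ users have size $N^4$. The minimax $\epsilon$-DP error on $\mathcal F_\sigma$ is $O(N^{-11/2})$. Every estimator (3) with fixed parameters and $\theta=1/2$ has error $\Omega(N^{-5})$, even on the members of $\mathcal F_\sigma$ with $|p-\theta|\le N^{-5}$.

## 6 The Initial Estimator

We need a starting point with error $O(\rho+\sigma)$, computed without knowing $\sigma$ or revealing the sizes. Two observations make this possible. First, $\ln\rho$ has sensitivity $O(\epsilon)$, so $\rho$ can be released up to a constant factor. Second, tests at all scales can be merged into one monotone score of sensitivity $O(\epsilon)$, so the privacy budget need not be divided among scales.

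In this section $J$ is computed from the users given to the procedure, and $\bar\rho=\sup_{0<\Delta\le1}\Delta e^{-8J(\Delta)}$. Define

$$g_m(x,\theta)=\mathbb E\Big[\frac{x-X'}{4\sqrt m}\Big]_{-1}^{1},\qquad X'\sim\mathrm{Bin}(m,\theta).$$

For a power of two $\Delta\le1$, let $m_i=\min\{k_i,\Delta^{-2}\}$ and $w_i=\min\{\epsilon,\Delta\sqrt{m_i}\}$. Let $X_i$ be the sum of the first $m_i$ samples of user $i$, and put $S_\Delta(\theta)=\sum_iw_i\,g_{m_i}(X_i,\theta)$.

**Algorithm 4: Localize.** Here $A$ is a large absolute constant.

1. Let $h$ be the least power of two that is at least $\min\{1,A\bar\rho\,e^{Z}\}$, where $Z\sim\mathrm{Lap}(1)$.
2. With maxima over $\Delta\in\{h,2h,4h,\dots,1\}$, define
$$F(\theta)=\max_\Delta\Big(S_\Delta(\theta)-\frac{J(\Delta)}{64}\Big)_+-\max_\Delta\Big(-S_\Delta(\theta)-\frac{J(\Delta)}{64}\Big)_+.$$
3. Draw $\theta$ from the multiples of $h$ in $[0,1)$ with probability proportional to $e^{-1024\,\ell(\theta)}$, where $\ell(\theta)=\max\{0,-F(\theta),F(\theta+h)\}$. Return $(\theta,h)$.

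**Lemma 6.1.** Localize is $O(\epsilon)$-DP with private sizes. For every $\mathcal D$, with probability at least $0.97$,

$$\bar\rho\le h\le C\bar\rho\qquad\text{and}\qquad|\theta-p|\le64\,\mathbb E|q-p|+2h.$$

The constants here are absolute. The proof is in Appendix E.

## A Proofs from Section 2

**Proof of Lemma 2.1.** (a) The variance is concave in $Q$, so $d$ is a maximum of convex functions of $(P,Q)$. Pulling $\phi$ back through a Markov kernel keeps it in $[0,\epsilon]$, preserves its means and does not increase its variance. This gives data processing. Constant $\phi$ gives $d\ge0$. The upper bounds hold because $\mathbb E_P\phi-\mathbb E_Q\phi$ is at most $\epsilon\,\mathrm{TV}$ and at most $\sqrt{\chi^2\,\mathrm{Var}_Q\phi}$.

(b) Let $\phi$ be a maximiser and put $P^\circ=(1+\phi-\mathbb E_Q\phi)Q$. This is a distribution because $\epsilon\le1$, and $\chi^2(P^\circ\|Q)=\mathrm{Var}_Q\phi$. The gradient of the objective at $\phi$ is $P-P^\circ$. First-order optimality over the cube gives $\mathbb E_P\phi-\mathbb E_{P^\circ}\phi=\epsilon\,\mathrm{TV}(P,P^\circ)$. Adding $\mathbb E_{P^\circ}\phi-\mathbb E_Q\phi=\mathrm{Var}_Q\phi$ proves the claim.

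(c) Take $\phi=\pm xZ$ plus a constant, with $0<x\le\epsilon/\mathrm{osc}\,Z$. Then $|\mathbb E_PZ-\mathbb E_QZ|\le d/x+x\,\mathrm{Var}_Q(Z)/2$. Now optimise over $x$. ∎

**Proof of Lemma 2.2.** Monotonicity follows by discarding samples. For (a), a thinned sample is an original sample with probability $a$ and a fresh $\mathrm{Ber}(b)$ sample otherwise. For (b), $k$ smoothed samples are draws with replacement from $m$ original samples, and they use at most $\min\{k,m\}$ of them. In both cases, condition on which samples are used and apply convexity and data processing.

For (c), the classes increase with $\sigma$, and $|p-p'|\le2\sigma$ on $\mathcal C(\theta,\sigma)$. Thinning with $a=1/x$ and $b=\theta$ maps $\mathcal C(\theta,x\sigma)$ into $\mathcal C(\theta,\sigma)$ and divides $p-p'$ by $x$. ∎

## B Proofs from Section 3

Let $W$ be the right-hand side in Theorem 3.1. If $r_{\rm np}>\sigma$, then every $k_i<\sigma^{-2}$, so $r_{\rm np}=K^{-1/2}$. Since $J(K^{-1/2})\le1$, this is at most $e^2\rho$. Hence the second claim of the theorem follows from $\omega(\sigma)\asymp W$, which we now prove.

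### B.1 Lower bound

Fix $t\in[\sigma,1]$. Put $r=\min\{\sigma^\nu/t^{\nu-1},r(t)\}$ and $\eta=r/t\le1$. The distributions $(1-\eta)\delta_{1/2}+\eta\delta_{(1+t)/2}$ and $\delta_{1/2}$ lie in $\mathcal C(1/2,\sigma)$, and their means differ by $r/2$. By (2), a user of size $k$ has $\chi^2\le\eta^2kt^2e^{kt^2}$ and $\mathrm{TV}\le\eta\min\{1,t\sqrt k\}$. Thus $I\le H(r,t)\le1$, and $\omega(\sigma)\ge r/4$.

Next put $r=\min\{\sigma,r_{\rm np}\}$. Smooth $\delta_{(1+r)/2}$ and $\delta_{1/2}$ with $m=\lfloor\sigma^{-2}\rfloor$. The results lie in $\mathcal C(1/2,(1+2\kappa)\sigma)$. Since $mr^2\le1$, Lemma 2.2(b) and (2) give $I\le\sum_i\min\{k_i,m\}r^2\le1$. By Lemma 2.2(c), $\omega(\sigma)\ge cr$.

### B.2 Upper bound

Put $r=2W$. Since $\omega(\sigma)\le2\sigma$, we may assume $r<\sigma$. Let $T=\min\{1,(\sigma^\nu/r)^{1/(\nu-1)}\}$, which is at least $\sigma$. The definition of $W$ gives

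$$r\ge r_{\rm np},\qquad H(r,t)\ge1\quad\text{for all }t\in[\sigma,T].\tag{4}$$

Fix $\mathcal D,\mathcal D'\in\mathcal C(\theta,\sigma)$. Replacing $\mathcal D$ by $\eta\mathcal D+(1-\eta)\mathcal D'$ multiplies $p-p'$ by $\eta$ and multiplies $I$ by at most $\eta$. It therefore suffices to show that $|p-p'|=O(r)$ when $I\le1$.

Order the users so that $k_1\ge\dots\ge k_n$, and write $z_i=d_{k_i}$. Then $z_i$ is nonincreasing and $\sum_iz_i\le1$, so $z_i\le1/i$.

**Step 1: Lipschitz statistics.** Let $V(k,b)$ be the supremum of $|\mathbb E_{\mathcal D(k)}g-\mathbb E_{\mathcal D'(k)}g|$ over 1-Lipschitz $g$ on $[0,1]$ with $\mathrm{osc}\,g\le b$. Functions on a grid are extended by linear interpolation.

The quantity $V(k,b)$ is nondecreasing in $k$. To see this, take a statistic of $k'\le k$ samples and average it over all subsamples of size $k'$. This preserves its means and does not increase its oscillation. Flipping one sample changes the average by at most $(k'/k)(1/k')=1/k$.

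We claim three inequalities:

$$V(k,b)\le\sqrt{2d_k(\sigma^2+1/k)}+b\,d_k/\epsilon,\tag{5}$$

$$V(k,8t)\le V(k,4t)+\sqrt{2d_k}\,\big(\sigma+k^{-1/2}e^{-4kt^2}\big)+12\,t\,d_k/\epsilon,\tag{6}$$

$$|p-p'|\le C\,(V(k,b)+r)\qquad\text{whenever }b\ge\max\{T,k^{-1/2}\}.\tag{7}$$

Let $Y$ be the average of $k$ samples. Inequality (5) follows from Lemma 2.1(c), since $\mathrm{Var}\,g(Y)\le\mathbb E(Y-\theta)^2\le\sigma^2+1/k$.

For (6), write $g(Y)=g([Y]_{\theta-2t}^{\theta+2t})+Z$. The first term is 1-Lipschitz with oscillation at most $4t$. Also $\mathrm{osc}\,Z\le12t$ and $|Z|\le|q-\theta|+(|Y-q|-2t)_+$. By Hoeffding's inequality,

$$\mathbb E(|Y-q|-2t)_+^2\le\int_0^\infty4x\,e^{-2k(x+2t)^2}dx\le e^{-8kt^2}/k .$$

Applying Lemma 2.1(c) to $Z$ gives (6).

For (7), if $T=1$ we take $g(y)=y$. Suppose $T<1$. For samples $x_1,\dots,x_k$ and $0<\xi\le\sqrt k$, define

$$g_\xi=\xi^{-1}\,\mathrm{Im}\prod_{j=1}^k\Big(1+\frac{\mathrm i\,\xi(x_j-\theta)}k\Big).$$

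This is a function of $Y$. Every partial product has modulus at most $e^{1/2}<2$, so $g_\xi$ is 2-Lipschitz and $|g_\xi|\le2/\xi$. Given $q=\theta+y$, its mean is

$$\xi^{-1}\mathrm{Im}\,(1+\mathrm i\xi y/k)^k=\sum_{j\ge1}\binom kjk^{-j}\,\mathrm{Im}(\mathrm i^j)\,\xi^{j-1}y^j.$$

Let $N=\lceil\nu\rceil$. Choose $c_1,\dots,c_N$ with $\sum_lc_l=1$ and $\sum_lc_l\,l^j=0$ for $1\le j<N$, which is a Vandermonde system. Then $g=\sum_lc_l\,g_{l/(Nb)}$ is $C$-Lipschitz and $|g|\le Cb$.

Its conditional mean $f(y)$ equals $y$ plus terms of degree greater than $N$. Since $\binom kjk^{-j}\le1/j!$, we get $|f(y)-y|\le C|y|^\nu/b^{\nu-1}$ for $|y|\le b$. The same bound holds for $|y|>b$ because $|f|\le Cb$. Averaging over $q$ and using $\sigma^\nu/b^{\nu-1}\le r$ proves (7).

**Step 2: a user for short distances.** Let

$$\Lambda(t)=\sum_i\min\{k_ir^2,\ r^2/\sigma^2,\ \epsilon r\sqrt{k_i},\ \epsilon r/t\},\qquad u=\max\{r/\epsilon,\ \epsilon\sigma^2/r\}\ge\sigma .$$

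For $t\ge u$, the $i$-th term equals $\min\{k_ir^2,\epsilon r/t\}$. Indeed, $r^2/\sigma^2\ge\epsilon r/t$, and $\epsilon r\sqrt{k_i}$ is at least the geometric mean of $k_ir^2$ and $\epsilon r/t$.

At $t=\min\{u,T\}$ we have $\Lambda(t)\ge1/e$, by (4) and the following two cases.

- If $r\ge\epsilon\sigma$, then $\sigma\le t\le r/\epsilon$, so $r^2/\sigma^2\ge\epsilon r/t$. A user with $k_it^2>1$ contributes exactly $\epsilon r/t$. Every other user contributes at least $1/e$ times its term in $H(r,t)$.
- If $r<\epsilon\sigma$, then $\epsilon r/t\ge r^2/\sigma^2$ and $\epsilon r\sqrt{k_i}\ge r^2\sqrt{k_i}/\sigma\ge r^2\min\{k_i,\sigma^{-2}\}$. Hence $\Lambda(t)=r^2/r_{\rm np}^2$.

Let $t_0$ be the largest $t\le T$ with $\Lambda(t)\ge1/12$. If $t_0<T$, then $t_0\ge u$ and $\Lambda(t_0)=1/12$. In all cases $\sum_iz_i\le12\Lambda(t_0)$, so some user $i_0$ satisfies

$$z_{i_0}\le12\min\{k_{i_0}r^2,\ r^2/\sigma^2,\ \epsilon r\sqrt{k_{i_0}},\ \epsilon r/t_0\}.\tag{8}$$

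**Step 3: users for long distances.** We show that for every $t\in(t_0,T]$ some user $j$ satisfies

$$k_jt^2\ge1,\qquad j\ge\frac t{4\epsilon r},\qquad j\,k_jr^2e^{2k_jt^2}\ge\frac17.\tag{9}$$

Users failing the first condition contribute at most $e\Lambda(t)<1/4$ to $H(r,t)$. Users failing the second contribute at most $1/4$. By (4), the remaining users contribute at least $1/2$.

Group the remaining users by $l=\lfloor k_it^2\rfloor\ge1$. If $j$ is the last index in group $l$, that group contributes at most

$$2e\,jk_jr^2e^{k_jt^2}\le2e^{1-l}\cdot jk_jr^2e^{2k_jt^2}.$$

Since $\sum_{l\ge1}2e^{1-l}<7/2$, one of these indices satisfies (9).

Let $j(t)$ be the largest index satisfying (9). It is nondecreasing in $t$. Indeed, if $t<t'$ and $j(t)>j(t')$, then $j(t)$ also satisfies (9) at $t'$, a contradiction.

**Step 4: descending through the scales.** Let $t_1$ be the largest element of $\{T,T/2,T/4,\dots\}$ such that $t_1\le t_0$ or $j(t_1)<i_0$. In the first case, (8) gives $z_{i_0}\le12\epsilon r/t_1$. In the second case, $z_{i_0}\le1/i_0\le4\epsilon r/t_1$. So (5) and (8) give

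$$V\big(k_{i_0},\,8\max\{t_1,k_{i_0}^{-1/2}\}\big)=O(r).$$

If $t_1=T$, then (7) finishes the proof.

Otherwise let $\mathcal T=\{T,T/2,\dots,2t_1\}$. Every $t\in\mathcal T$ has $t>t_0\ge u$ and $j(t)\ge i_0$. Apply (7) with $k=k_{j(T)}$ and $b=8T$. Then apply (6) with $k=k_{j(t)}$ at each $t\in\mathcal T$ in decreasing order. The sizes used are nondecreasing and at most $k_{i_0}$, so the monotonicity of $V$ links consecutive steps. We obtain

$$|p-p'|\le Cr+C\sum_{t\in\mathcal T}\Big(\sigma\sqrt{z_{j(t)}}+\frac{t\,z_{j(t)}}\epsilon+\sqrt{\frac{z_{j(t)}}{k_{j(t)}}}\;e^{-4k_{j(t)}t^2}\Big).$$

**Step 5: summing.** We show that each of the three sums is $O(r)$.

The first summand is at most $2\sigma\sqrt{\epsilon r/t}$. This is geometric in $t$, and it is at most $2r$ because $t\ge\epsilon\sigma^2/r$.

For the second sum, put $x_t=t/(4\epsilon r)\le j(t)$. Set $z_i=0$ for $i>n$. Then

$$t\,z_{j(t)}/\epsilon=4r\,x_tz_{j(t)}\le8r\int_{x_t/2}^{x_t}z_{\lceil x\rceil}\,dx.$$

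The ranges of integration are disjoint, so the sum is at most $8r\sum_iz_i\le8r$.

For the third sum, write $j=j(t)$ and $y=jk_jr^2$. By (9), $e^{-3k_jt^2}\le(7y)^{3/2}$. Using $z_j\le1/j$ and $ke^{-kt^2}\le t^{-2}$, the summand is at most

$$r\,y^{-1/2}(7y)^{3/2}e^{-k_jt^2}\le19\,r^3j/t^2\le38\,r^3\sum_{j/2<i\le j}t^{-2}.$$

Every $i$ in this range has $k_it^2\ge1$ and $i>i_1:=t_0/(8\epsilon r)$. For fixed $i$, the sum of $t^{-2}$ over $t\in\mathcal T$ with $k_it^2\ge1$ is at most $\frac43k_i$. So the third sum is at most $51\,r\sum_{i>i_1}k_ir^2$.

Finally, the terms $\min\{k_ir^2,\epsilon r/t_0\}$ of $\Lambda(t_0)$ are nonincreasing and sum to $1/12$. For $i>i_1$, the $i$-th term is at most $1/(12i)<\epsilon r/t_0$, so it equals $k_ir^2$. Hence $\sum_{i>i_1}k_ir^2\le1/12$. This proves Theorem 3.1. ∎

## C Proofs from Section 4

**Proof of Lemma 4.2.** For $\phi=(\phi_l)$, let $E(\mathcal D)=\sum_j\mathbb E_{\mathcal D(l_j)}\phi_{l_j}$ and $U(\mathcal D)=\sum_j\mathrm{Var}_{\mathcal D(l_j)}\phi_{l_j}$. For a triple in $\mathcal C^3$, put

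$$\Phi(\phi;\mathcal D,\mathcal D',\mathcal D'')=p-p'-r\big(E(\mathcal D)-E(\mathcal D')\big)+\tfrac r2U(\mathcal D'').$$

This function is continuous and convex in $\phi$, which ranges over a compact convex set. It is concave in the triple, which ranges over a convex set. Under these conditions the minimax theorem [Fan53] gives $\min_\phi\sup\Phi=\sup\min_\phi\Phi$.

Fix a triple, and let $\mathcal A=(\mathcal D+\mathcal D'')/2$ and $\mathcal B=(\mathcal D'+\mathcal D'')/2$. Concavity gives $U(\mathcal D'')\le2U(\mathcal B)$, so

$$\Phi\le2\big[p_{\mathcal A}-p_{\mathcal B}-r\big(E(\mathcal A)-E(\mathcal B)-\tfrac12U(\mathcal B)\big)\big].$$

The minimum of the right side over $\phi$ is $2[p_{\mathcal A}-p_{\mathcal B}-r\tilde I(\mathcal A,\mathcal B)]\le2r\lambda$. Hence a single $\phi$ has $\Phi\le2r\lambda$ for all triples.

Taking $\mathcal D=\mathcal D'$ gives $U\le4\lambda$ on $\mathcal C$. Dropping the variance term shows that $p-rE(\mathcal D)$ ranges over an interval of length at most $2r\lambda$. Let $b$ be its midpoint. ∎

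**Proof of Lemma 4.3.** *Privacy.* Changing one user affects at most four bins, so the released counts are $4\epsilon$-DP. Fix these counts. In each bin, pad the list of summands with zeros to length $\tilde n_B$. Inserting, deleting or changing one member replaces at most one summand, and all summands lie in $[0,\epsilon]$. So $S$ has sensitivity $4\epsilon$, and the total is $8\epsilon$.

*Radius.* With probability at least $1-\sum_Be^{-\mu_B}\ge1-3e^{-\lambda}$, all $|Z_B|\le\mu_B$. On this event,

$$n_B-3\mu_B/\epsilon\le\tilde n_B\le n_B\quad\text{for all }B.\tag{10}$$

Take $\mathcal D,\mathcal D'\in\mathcal C(\theta,s)$. Thin both by $q\mapsto\frac12+(q-\theta)/16$, and let $e_l$ be the value of $d_l$ for the thinned pair. We have three bounds:

1. $e_l\le d_l$, by Lemma 2.2(a).
2. $e_l\le\epsilon s\sqrt l$, by comparing each thinned distribution with $\delta_{1/2}$ in total variation, using (2).
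3. $e_l\le d_{l_B}+\epsilon\min\{2^{-l},s\sqrt l\}$ if $l$ lies in the coarse bin $B$. This follows from Lemma 2.2(a) and $\Pr[\mathrm{Bin}(l,1/16)\ge l/2]\le2^l16^{-l/2}=2^{-l}$, together with bound 2.

We bound $\sum_ie_{\min\{k_i,m\}}$ by splitting the users into three sets.

First take $\tilde n_B$ users from each fine bin and use bound 1. Their total is at most the fine part of $\tilde I$. By (10), at most $3(\lambda+\ln m)/\epsilon$ users of each size remain.

From these, take up to $\tilde n_B$ users in each coarse bin and use bound 3. Their total is at most the coarse part of $\tilde I$ plus

$$3(\lambda+\ln m)\sum_l\min\{2^{-l},s\sqrt l\}\le3(\lambda+\ln m)\sqrt s\sum_l2^{-l/2}l^{1/4}=O(\lambda).$$

By (10), at most $3(\lambda+j)/\epsilon$ users now remain in coarse bin $j$. By bound 2, their total is at most $\sum_j3(\lambda+j)2^{(1-j)/2}=O(\lambda)$.

Thus $\sum_ie_{\min\{k_i,m\}}\le\tilde I+O(\lambda)$. Now smooth the thinned pair with parameter $m$. The resulting pair lies in $\mathcal C(1/2,(1+\kappa)s)$, and its means differ by $|p-p'|/16$. By Lemma 2.2(b), its value of $I$ for the true sizes is at most $\tilde I+O(\lambda)$. By Lemma 2.2(c),

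$$|p-p'|\le C\,\omega(s)\,\big(\lambda+\tilde I(\mathcal D,\mathcal D')\big).$$

Since the pair was arbitrary, $r\le C\omega(s)$.

*Coverage.* Condition on released counts satisfying (10). Every bin then has enough users, and the choice of users is independent of their samples. Write $S$ as a fine sum plus a coarse sum. Each consists of independent terms in $[0,1]$ with total variance at most $4\lambda$. By Bernstein's inequality, each is within $4\lambda$ of its mean except with probability $2e^{-\lambda}$. The Laplace noise exceeds $\lambda$ in absolute value with probability $e^{-\lambda}$, and the bias is at most $r\lambda$. The total error is therefore at most $10\lambda r$, except with overall probability $8e^{-\lambda}$. ∎

**Proof of Theorem 4.1.** Privacy follows from Lemmas 4.3 and 6.1.

For accuracy, order the users by decreasing size. By Hoeffding's inequality, a given group contains fewer than $j/4-8$ of the first $j$ users with probability at most $e^{-j/8-8}$. So with probability at least $0.99$, this happens for no $j$ and neither group. On that event, summation by parts shows that every nonincreasing sequence $y_i\in[0,1]$ satisfies

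$$\sum_{i\in\text{group}}y_i\ge\tfrac14\sum_iy_i-8.$$

Applying this to the terms of $J(\Delta)$ shows that the first group has $\bar\rho\le e^{64}\rho$. Applying it to the terms of $I$ shows that the modulus of the second group is at most $33\,\omega$.

By Lemma 6.1, with probability $0.97$ we have $h=O(\rho)$ and $\|q-\theta\|\le65\sigma+2h$. Also $\|q-\theta\|\le1$, so $\mathcal D\in\mathcal C(\theta,s^*)$. Since $s^*\le134\max\{\sigma,h\}$, Lemma 2.2(c) gives $\omega(s^*)=O(R(\sigma))$. Given the split, the data of the second group are independent of $(\theta,h)$. Lemma 4.3 completes the proof. ∎

**Proof of Theorem 4.4.** *Privacy.* We repeat the argument of [LT19]. A trial is $16\epsilon$-DP. If its output has law $\pi$, then

$$\Pr[v=x]=\frac{\gamma\,\pi(x)}{\big(\gamma+(1-\gamma)\pi(>x)\big)\big(\gamma+(1-\gamma)\pi(\ge x)\big)}.$$

Each of the three factors changes by at most $e^{16\epsilon}$ between neighbours, so $v$ is $48\epsilon$-DP. The claim follows by composition, with $C_0$ chosen large enough for both theorems.

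*Accuracy.* Let $\mathcal D\in\mathcal F_\sigma$. Condition on the good events for the split and for Localize in the previous proof, and define $s^*\in\mathcal S$ as there. Since $h\ge\bar\rho\ge e^{-8}K^{-1/2}$, we have $\lambda=O(\ln\ln(16K))$.

A trial returns a value at least $s^*$ only if an interval computed at a level $s\ge s^*$ misses $p$. By Lemma 4.3 this has probability at most $16e^{-\lambda}$. The expected number of trials is $1/\gamma$, so $2v\le s^*$ with probability at least $0.99$.

Given the data, call $s\in\mathcal S$ *bad* if $s\le s^*$ and independent runs at $s$ and $s^*$ return disjoint intervals with probability at least $0.01$. A trial returns a given bad $s$ with probability at least $0.01/L^2$. So all trials fail to return it with probability at most $100\gamma L^2$. By a union bound, with probability at least $0.99$ every bad level is at most $v$, and then $2v$ is not bad.

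On these events, the final interval meets the interval from an independent auxiliary run at $s^*$, except with probability $0.01$. Except with further probability $14e^{-\lambda}$, the auxiliary interval contains $p$ and both radii are $O(\lambda\,\omega(s^*))$. The error is then $O(\lambda R(\sigma))$. The failure probabilities sum to less than $0.1$. ∎

## D Proofs from Section 5

**Proof of Lemma 5.2.** Each record can be regenerated from its average by a random permutation, so we may assume that $M$ sees only the averages. Let $P_i=\mathcal D(k_i)$ and $Q_i=\mathcal D'(k_i)$, and take $P_i^\circ$ from Lemma 2.1(b). Write $P,Q,P^\circ$ for the product laws.

Put $\tau=\sum_i\mathrm{TV}(P_i,P_i^\circ)$ and $\zeta=\sum_i\chi^2(P_i^\circ\|Q_i)$, so that $I=\epsilon\tau+\zeta/2$. Then $1+\chi^2(P^\circ\|Q)\le e^\zeta$. Also, $P$ and $P^\circ$ can be coupled to differ in $\tau$ users in expectation.

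(a) Changing one user moves the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. So the output laws under $P$ and $Q$ are within $2\epsilon\tau+\frac12\sqrt{e^\zeta-1}<0.8$. They cannot give probability $0.9$ to two disjoint intervals.

(b) The set of datasets $x$ with $\Pr[M(x)\in E]\ge1/2$ has $P$-probability at least $0.8$. Let $G$ be the set of datasets within $2\tau$ user changes of it. By Markov's inequality, $P^\circ(G)\ge0.3$. By Cauchy–Schwarz, $Q(G)\ge0.09e^{-\zeta}$. By group privacy, $\Pr[M(x)\in E]\ge\frac12e^{-2\epsilon\tau}$ on $G$. Multiplying the last two bounds proves the claim. ∎

**Proof of Theorem 5.1.** Take $\mathcal D,\mathcal D'\in\mathcal C(\theta,\sigma)$. Replace $\mathcal D$ by $\eta\mathcal D+(1-\eta)\mathcal D'$ with $\eta=1/(10(1+I))$. Then thin both distributions by $q\mapsto\frac12+(q-\theta)/6$. The new pair lies in $\mathcal F_\sigma$, is supported on $[1/3,2/3]$, and has information at most $1/10$. Lemma 5.2(a) gives $\alpha\ge\omega(\sigma)/120$.

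Next fix $\Delta\in(0,1]$. By (2) and Lemma 2.1(a),

$$I(\delta_x,\delta_{1/2})\le J(\Delta)\qquad\text{for all }x\in[\tfrac12,\tfrac12+\tfrac\Delta6].\tag{11}$$

This interval contains at least $\Delta/(18\alpha)$ points spaced $3\alpha$ apart, and their success events are disjoint. Lemma 5.2(b) gives $1\ge\Delta e^{-2J(\Delta)}/(450\alpha)$. Hence $\alpha\ge\rho/450$. ∎

**Proof of Corollary 5.3.** Let $\Delta_0=(\max_ik_i)^{-1/2}$. Then $J(\Delta_0)\ge\epsilon K\Delta_0^2\ge C_0\ln(3K)\ge1$. On $(0,\Delta_0]$ we have $J(\Delta)=H(\Delta,0)$, and $J(\Delta)/\Delta$ is nondecreasing. Thus $K^{-1/2}\le r(0)\le\Delta_0$, and $J(\Delta)\ge\Delta/r(0)$ on $[r(0),\Delta_0]$. It follows that

$$e^{-2}r(0)\le\rho\le\sup_{\Delta\le1}\Delta e^{-2J(\Delta)/C_0}\le\max\{C_0r(0),K^{-2}\}=O(r(0)).$$

Replacing $\epsilon$ by $\epsilon/C_0$ divides $J$ by at most $C_0$. The same holds for $d$, as we see by rescaling $\phi$. So Algorithm 2 with parameter $\epsilon/C_0$ is $\epsilon$-DP and has error $O(r(0)+\omega(\sigma))$.

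Conversely, $J(r(0)/10)\le1/10$. By (11) and Lemma 5.2(a), every $(\epsilon,\delta)$-DP estimator has error at least $r(0)/120$. Theorem 5.1 supplies the term $\omega(\sigma)$. ∎

**Proof of Theorem 5.4.** Let $L$ be a large integer and $\epsilon=L^{-L-2}$. For $0\le j\le L$, include $n_j=L^{j+2}/\epsilon$ users of size $s_j^{-2}$, where $s_j=(2L)^{j-L}$. Then $\ln K=O(L\ln L)$ and $\epsilon K/\max_ik_i\ge L^2$, so Corollary 5.3 applies. Put

$$\alpha_j=\frac{s_j}{\epsilon n_j}=2^j\alpha_0,\qquad\sigma_j=\sqrt{\alpha_js_j}\le s_j.$$

Since $\epsilon^2n_j\le1$, we have $s_j/\sqrt{n_j}\le\alpha_j$. At $\sigma=\sigma_j$, counting only the users of level $j$ gives $r_{\rm np}\le\alpha_j$ and $r(t)\le\alpha_j\max\{1,t/s_j\}$. Also $\sigma_j^2/t=\alpha_js_j/t$ and $\rho\asymp r(0)$. By Theorem 3.1, $R(\sigma_j)=O(\alpha_j)$.

Let $\Gamma=(\ln L)/20$. For $1\le j\le L$, define

$$\mathcal D_j=(1-\eta_j)\delta_{1/2}+\eta_j\delta_{1/2+t_j},\qquad\eta_j=L^{-j-1},\quad t_j=\Gamma s_j/L.$$

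Its mean is $\frac12+\Gamma\alpha_j$, and its variance is at most $\Gamma^2\sigma_j^2/L\le\sigma_j^2$. By (2),

$$I(\mathcal D_j,\delta_{1/2})\le\sum_{l<j}\epsilon n_l\eta_j+\sum_{l\ge j}\epsilon n_l\eta_j\frac{\sqrt2\,t_j}{s_l}\le2+\sqrt2\,\Gamma\sum_{l\ge j}\frac{\alpha_j}{\alpha_l}\le2+3\Gamma.$$

Suppose an $\epsilon$-DP estimator has error $\Gamma\alpha_j/4$ on $\mathcal D_j$ for every $j$. The $L$ success intervals are disjoint, so Lemma 5.2(b) gives $1\ge Le^{-4-6\Gamma}/25=L^{0.7}/(25e^4)$. This is false for large $L$. Since $\Gamma=\Omega(\ln\ln K)$, the theorem follows. ∎

**Proof of Proposition 5.5.** Corollary 5.3 applies. Let $r=N^{-11/2}$. The users of size $N^6$ give $r_{\rm np}\le r$, and $H(r,t)\ge1$ for $0\le t\le N^{-3/2}$. For $N^{-3/2}\le t\le N^{-1/2}$, the users of size $N^4$ give

$$H(r,t)\ge\min\{e^N/N,\ N^{-1/2}/t\}\ge1.$$

For larger $t$ we have $\sigma^2/t\le r$. So the minimax error is $O(r)$.

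Now put $t=1/N$ and $\eta=N^{-4}$. Both $\delta_{1/2}$ and $(1-\eta)\delta_{1/2}+\eta\delta_{1/2+t}$ lie in $\mathcal F_\sigma$, and their means differ by $\eta t=N^{-5}$. Suppose an estimator (3) has error $\alpha=cN^{-5}$ on both, with $c$ small.

Its Laplace scale must be $O(\alpha)$, so $w_i(b_i-a_i)=O(\epsilon\alpha)$ for all $i$. Its standard deviation is $O(\alpha)$, since otherwise the Berry–Esseen theorem would give every interval of length $2\alpha$ probability below $0.9$. By Chebyshev's inequality its bias is also $O(\alpha)$.

Let $g_i$ be the increase in $\mathbb E[Y_i]_{a_i}^{b_i}$ when $q$ moves from $\frac12$ to $\frac12+t$. Then $g_i\le\min\{t,b_i-a_i\}$. The bias bound gives $\sum_iw_ig_i\ge(1-O(c))\,t$.

The users of size $N^6$ contribute $O(N^5\epsilon\alpha)=O(ct)$ to this sum. Users with $b_i-a_i\le t/2$ contribute at most $t/2$. So the users of size $N^4$ with $b_i-a_i>t/2$ have total weight at least $1/4$.

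The interval of each such user contains $\frac12$ and extends at least $t/4\gg N^{-2}$ on one side. Its clipped average therefore has variance $\Omega(N^{-4})$ under $\delta_{1/2}$. By Cauchy–Schwarz, the estimator has variance $\Omega(N^{-4}/N^6)=\Omega(N^{-10})$. This is a contradiction for small $c$. ∎

## E Proofs from Section 6

**Proof of Lemma 6.1.** *Privacy.* Each $J(\Delta)$ has sensitivity $\epsilon$, so $\ln\bar\rho$ has sensitivity $8\epsilon$. Each $S_\Delta(\theta)$ has sensitivity $2\epsilon$. Given $h$, the functions $F$ and $\ell$ therefore have sensitivity at most $5\epsilon$. Both releases are $O(\epsilon)$-DP.

*Means of the statistics.* Let $G(q)=\mathbb E\,g_m(\mathrm{Bin}(m,q),\theta)$. By symmetry $G(\theta)=0$. Let $B=\mathrm{Bin}(m-1,q)-X'$, with the two terms independent. Then

$$G'(q)=m\,\mathbb E\Big(\Big[\frac{B+1}{4\sqrt m}\Big]_{-1}^1-\Big[\frac B{4\sqrt m}\Big]_{-1}^1\Big)\in\Big[0,\frac{\sqrt m}4\Big].$$

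If $|q-\theta|\le m^{-1/2}$, then $|\mathbb EB|\le\sqrt m+1$ and $\mathrm{Var}\,B\le m/2$. By Chebyshev's inequality, $|B|+1\le4\sqrt m$ with probability at least $1/2$, so $G'(q)\ge\sqrt m/8$. Hence

$$G(q)\ge\tfrac18\min\{1,\sqrt m(q-\theta)\}\ \text{ for }q\ge\theta,\qquad G(q)\ge-\min\{1,\sqrt m(\theta-q)\}\ \text{ for }q<\theta.$$

Let $a=\mathbb E|q-p|$. Suppose $D=p-\theta$ is positive and at least $32a$, and put $v=\min\{1,\sqrt mD\}$. Checking the cases $q\ge p$, $\theta\le q<p$ and $q<\theta$ gives $G(q)\ge v/8-2v|q-p|/D$. Therefore

$$\mathbb E\,G(q)\ge\tfrac1{16}\min\{1,\sqrt m\,D\}.\tag{12}$$

*Concentration.* With probability at least $0.99$ we have $|Z|\le5$. For $A\ge e^5$ this gives $\bar\rho\le h\le C\bar\rho$. Let $\Delta_*$ be the least power of two that is at least $\max\{h,32a\}$. If $\Delta_*\ge1$, the accuracy claim is trivial. Otherwise $h\ge Ae^{-5}\bar\rho$.

At each scale, $\sum_iw_i\Delta\sqrt{m_i}=J(\Delta)$ and $\sum_iw_i^2\le J(\Delta)$. Consider the following events, omitting those whose argument is negative:

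$$S_\Delta(p-\Delta_*)\ge-\frac{J(\Delta)}{64}\quad(\Delta\ge h),\qquad S_\Delta(p-\Delta)\ge\frac{J(\Delta)}{32}\quad(\Delta\ge\Delta_*).$$

By (12), the two statistics have means at least $0$ and $J(\Delta)/16$ respectively. By Hoeffding's inequality, each event fails with probability at most

$$e^{-J(\Delta)/8192}\le(\bar\rho/\Delta)^{1/65536}.$$

These bounds are geometric in $\Delta$. For $A$ large enough, all these events and their mirror images to the right of $p$ hold with probability at least $0.99$.

Each $S_\Delta(\theta)$ is nonincreasing in $\theta$. So on these events, for every scale $\Delta\ge\Delta_*$,

$$F(\theta)\ge\frac{J(\Delta)}{64}\ \text{ for }\theta\le p-\Delta,\qquad F(\theta)\le-\frac{J(\Delta)}{64}\ \text{ for }\theta\ge p+\Delta .$$

*Selection.* For every dataset, $S_\Delta(0)\ge0\ge S_\Delta(1)$, so $F(0)\ge0\ge F(1)$. Hence some cell $[\theta,\theta+h]$ has $\ell(\theta)=0$ and weight $1$.

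For each scale $\Delta\ge\Delta_*$, at most $2\Delta/h$ cells lie at a distance in $[\Delta,2\Delta)$ from $p$. Each has weight at most $e^{-16J(\Delta)}\le(\bar\rho/\Delta)^2$. Their total weight over all scales is at most $4\bar\rho^2/h^2$, which is below $0.01$ for large $A$. So with overall probability at least $0.97$,

$$|\theta-p|\le\Delta_*+h\le64a+2h.\qquad∎$$
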